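# Exact Exponential Bases for the Heat and Wave Equations Exist Only on Reflection Chambers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process priors built from exponential solutions satisfy a linear PDE exactly. The B-EPGP method also imposes boundary conditions exactly, by grouping exponentials into finite sums. For the heat and wave equations with Dirichlet conditions, we determine all domains on which such sums approximate every solution: they are the chambers of discrete reflection groups. On any other domain, some smooth initial datum is orthogonal to every admissible sum. The domain may be rough or unbounded, the frequencies are arbitrary complex vectors, and the number of terms is unrestricted. In particular, we prove the conjecture of Rowlett, Blom, Nordell, Thim and Vahnberg that only alcoves have a complete set of trigonometric eigenfunctions.

## 1 Introduction

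By the Ehrenpreis–Palamodov theorem, exponential-polynomial solutions of a linear PDE with constant coefficients generate all solutions on a convex set. This is the foundation of the Gaussian process (GP) priors called EPGP [7], whose samples solve the equation exactly.

Most applications also prescribe boundary values. Huang, Härkönen, Lange-Hegermann and Raiță [9] impose them with B-EPGP, whose basis functions are finite sums of exponentials that satisfy the boundary condition identically. For the heat and wave equations they prove density on halfspaces and boxes. On a general polygon their construction need not terminate, and on curved boundaries they enforce the condition approximately through data. One would like to know whether a better construction could cover these domains.

A special case is an open problem in spectral theory. Rowlett et al. [14, §4] conjecture that a bounded domain with a complete set of trigonometric Dirichlet eigenfunctions is an alcove. They prove this for polytopes, so the difficulty is to exclude curved boundaries.

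Our contributions are:

1. We classify the domains on which exact exponential bases for the Dirichlet heat and wave problems exist (Theorem 3.1).
2. We prove the local theorem behind this: all exponential eigenfunctions that vanish on one curved piece of hypersurface satisfy a common nontrivial PDE (Theorem 3.4).
3. We deduce the conjecture of [14], and prove analogues for other boundary conditions (Section 3.3).

## 2 Exponential Sums and the Ehrenpreis–Palamodov Theorem

Write $e_\xi(x)=e^{i\xi\cdot x}$ for $\xi\in\mathbb C^n$, and $D=-i\partial$. The dot product is complex bilinear.

An *exponential sum* is a finite sum $\sum a_\xi e_\xi$. Its *frequencies* are the $\xi$ with $a_\xi\ne0$. It is *trigonometric* if they are real. It is an *eigensum* if $\xi\cdot\xi$ is the same for all of them, that is, if $-\Delta u=\lambda u$ for some $\lambda\in\mathbb C$.

We use the following case of the Ehrenpreis–Palamodov theorem, due to Malgrange [12].

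**Theorem 2.1.** *If a polynomial $P$ has no repeated factor, then the exponential sums solving $P(D)u=0$ are dense among the smooth solutions on any convex open set.*

Let $\mathcal H$ be a locally finite, possibly empty, family of affine hyperplanes that is invariant under reflection in each of its members. A component of $\mathbb R^n\setminus\bigcup\mathcal H$ is a *chamber*, and a bounded chamber is an *alcove*. The group $W$ generated by the reflections permutes the chambers simply transitively. Its translations form a discrete subgroup of finite index [3, Ch. V, §3].

## 3 Exponential Bases for Boundary Value Problems

### 3.1 The domains that admit a basis

Let $A$ be $\partial_t-\Delta$ or $\partial_t^2-\Delta$, and let $\Omega\subset\mathbb R^n$ be open and connected. Let $\mathcal B(\Omega)$ be the space of exponential sums in $(t,x)$ with
$$Au=0,\qquad u=0\ \text{ on }\mathbb R\times\partial\overline\Omega .$$
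Since $\partial\overline\Omega\subset\partial\Omega$, this space contains every exponential sum that an exact method could use as a basis function.

**Theorem 3.1.**

*(a) Let $\Omega$ be a chamber and $I$ an open interval. Every solution $u\in C^2(I\times\overline\Omega)$ of $Au=0$ that vanishes on $I\times\partial\Omega$ is a locally uniform limit of elements of $\mathcal B(\Omega)$.*

*(b) If $\overline\Omega$ is not the closure of a chamber, there is a nonzero real $\varphi\in C_c^\infty(\Omega)$ such that*
$$\int_\Omega u(t,x)\varphi(x)\,dx=0\qquad\text{for all }u\in\mathcal B(\Omega)\text{ and all }t.$$

In case (b), every prediction from $\mathcal B(\Omega)$ has relative $L^2$ error at least $1$ on the initial datum $\varphi$. This holds however many frequencies are used and however they are trained.

**Example 3.2 (Planar domains).** The planar chambers are the plane, the halfplane, wedges of angle $\pi/m$, strips, halfstrips, rectangles, and the triangles with angles $(60^\circ,60^\circ,60^\circ)$, $(45^\circ,45^\circ,90^\circ)$ or $(30^\circ,60^\circ,90^\circ)$. The disc and the circular sector, which [9] treats with boundary data, admit no exact basis.

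**Corollary 3.3.** *A bounded domain has a complete set of Dirichlet eigenfunctions that are exponential sums if and only if it is an alcove, up to removal of a closed set of capacity zero. The eigenfunctions can then be chosen trigonometric.*

Removing a set of capacity zero does not change the Dirichlet Laplacian. So this is the conjecture of [14], strengthened to allow complex frequencies.

### 3.2 Curved boundaries

A *curved hypersurface* is a connected real-analytic hypersurface that lies in no hyperplane. It may be arbitrarily small.

**Theorem 3.4.** *For every curved hypersurface $S\subset\mathbb R^n$ there is a nonzero polynomial $P$ such that $P(D)u=0$ for every eigensum $u$ that vanishes on $S$, whatever its eigenvalue.*

Two examples show that simpler statements are false.

**Example 3.5 (One eigenfunction).** The nodal domain of $\cos x+2\cos(x/2)\cos(\sqrt3y/2)$ around the origin is a smooth oval. Its ground state is trigonometric. Thus one eigenfunction cannot detect curvature.

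**Example 3.6 (Infinitely many eigenvalues).** Let $F=e^{ix_3}(1+e^{x_1+ix_2})$. Then $\operatorname{Im}F^N$ is an eigensum with eigenvalue $N^2$. All these sums vanish on the negatively curved surface $x_3=-\arg(1+e^{x_1+ix_2})$. They are annihilated by $\partial_1^2+\partial_2^2$.

To prove Theorem 3.4, we model $S$ by a hypersurface in an algebraic torus and recentre eigensums at a dominant frequency. The limits are Fourier series with spectrum on a quadric, and they vanish on an open set. This forces the quadric to contain a line in one of finitely many directions, as in Example 3.6. We delete the frequencies on such lines by differentiation, and show that the remainder still satisfies a nondegenerate boundary condition. Appendices A–C give the details, and Appendix D deduces Theorem 3.1 and Corollary 3.3.

### 3.3 Other boundary conditions

On polyhedra, no choice of spatial boundary operators avoids the obstruction.

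**Proposition 3.7.** *Let $\Omega$ be a convex polyhedron that is not a chamber. Assign a nonzero operator $B_F\in\mathbb C[\partial_x]$ to each facet $F$. Then some nonzero $\varphi\in C_c^\infty(\Omega)$ annihilates $u(t,\cdot)$ for all $t$ and all real-analytic solutions of $Au=0$ on $\mathbb R^{1+n}$ with $B_Fu=0$ on each $\mathbb R\times F$.*

**Theorem 3.8.** *A bounded Lipschitz domain with a complete set of trigonometric Neumann eigenfunctions is an alcove.*

Both are proved in Appendix E.

## 4 Related Work

Trigonometric eigenfunctions go back to Lamé. Bérard [2] constructed complete systems on all alcoves. The converse was proved for polygons by McCartin [13] and for polytopes by Rowlett et al. [14]. Theorem 3.1(a) and our treatment of flat boundaries follow the reflection arguments of these papers and of [9].

The closest result on curved hypersurfaces is due to Bourgain and Rudnick [4]. They show that a hypersurface of nonvanishing Gauss–Kronecker curvature lies in nodal sets of the standard torus for only finitely many eigenvalues. Their frequencies belong to a fixed lattice. Ours may generate dense subgroups of $\mathbb C^n$, and Example 3.6 shows that their conclusion fails for complex frequencies.

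We borrow two ideas from [4]. One is to restrict to points of the complexified hypersurface whose imaginary part moves along a line. The other, which goes back to Jarník, is that nearby frequencies on a large sphere lie in a hyperplane.

Lemma A.1 is a form of Ritt's factorization theory [15], which we derive from Ax's theorem [1]. Lemma B.2 follows the tradition of Kahane [10] and uses Haraux's device of deleting frequencies by small translations [6]. We also use Zilber's theorem on atypical intersections, in the version of Kirby [11]. For complete exponential bases with repulsive Robin conditions on alcoves, see [5].

## 5 Summary

For the Dirichlet heat and wave problems, exact bases of finite exponential sums exist precisely on reflection chambers. Elsewhere a GP prior must approximate the boundary condition or use other functions. On curved boundaries we have not treated polynomial multipliers, or Neumann conditions with complex frequencies.

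## A The algebraic model of a curved hypersurface

In Appendices A–C, $S$ is a curved hypersurface on which some nonzero exponential sum $u_0$ vanishes. If there is no such sum, Theorem 3.4 is trivial.

Ax's theorem [1, Theorem 3] states the following. If analytic functions $y_1,\dots,y_r$ on a connected manifold are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(dy_1,\dots,dy_r).$$

**Lemma A.1.** *In the ring of exponential sums, the ideal of sums vanishing on $S$ has a single generator $g$. If $u_0$ is trigonometric, $g$ can be chosen trigonometric.*

*Proof.* For a finitely generated group $\Lambda\subset\mathbb C^n$, let $K_\Lambda$ be the field generated over $\mathbb C$ by the restrictions $e_\xi|_S$, $\xi\in\Lambda$.

No nonzero complex linear form is constant on $S$, so Ax's theorem applies to the forms $i\xi\cdot x$ with $\xi$ in a basis of $\Lambda$. If $\Lambda$ spans a complex space of dimension $d$, these forms have transcendence degree at most $d$. Their differentials on $S$ have rank at least $d-1$. Hence
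$$\operatorname{trdeg}K_\Lambda\ge\operatorname{rank}\Lambda-1. \tag{1}$$
Equality holds when $\Lambda$ contains the group $\Lambda_0$ generated by the frequencies of $u_0$.

Put $K_0=K_{\Lambda_0}$ and $\Lambda_1=\{\xi:e_\xi|_S\in K_0\}$. By (1), $\Lambda_1\subset\mathbb Q\Lambda_0$. Moreover $\Lambda_1$ embeds in $K_0^*/\mathbb C^*$, which is free abelian because it embeds in the divisors of a normal projective model. So $\Lambda_1$ is finitely generated.

We claim that exponentials from different cosets of $\Lambda_1$ are linearly independent over $K_0$. Let $\Lambda\supset\Lambda_1$ be finitely generated, and write $\Lambda=\Lambda_2\oplus\Lambda_3$ with $\Lambda_2=\Lambda\cap\mathbb Q\Lambda_1$. By (1), the exponentials of a basis of $\Lambda_3$ are algebraically independent over $K_{\Lambda_2}$. The extension $K_{\Lambda_2}/K_0$ is generated by radicals, so it is Galois. Each $e_\xi$ with $\xi\in\Lambda_2$ is an eigenvector of the Galois group, with trivial character exactly when $\xi\in\Lambda_1$. This proves the claim.

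The ideal is therefore generated by the kernel of $\mathbb C[\Lambda_1]\to K_0$. By (1) this kernel is a prime of height one, so it is principal. ∎

**Notation.** Multiply $g$ by an exponential so that $0$ is one of its frequencies. Let $\Gamma$ be the group generated by its frequencies, and $E$ the complex span of $\Gamma$.

The conjugate $\bar g$ generates the same ideal, so $\bar\Gamma=\Gamma$. Thus $E$ is the complexification of a real subspace, and the dot product is nondegenerate on $E$. Since $S$ is curved, $\dim E\ge2$.

Fix an isomorphism $\iota:\mathbb Z^r\to\Gamma$ and extend it to a linear map $\mathbb C^r\to E$. Put
$$Q(k)=\iota k\cdot\iota k,\qquad \ell_\xi(k)=2\,\xi\cdot\iota k .$$
The form $Q$ has rank $\dim E$.

Identify $e_{\iota k}$ with the monomial $z^k$ on $(\mathbb C^*)^r$. Then $g$ is an irreducible Laurent polynomial whose exponents lie in no affine hyperplane. Set
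$$Z=\{g=0\},\qquad \vartheta=(z_1\partial_{z_1},\dots,z_r\partial_{z_r}),\qquad \nu=\vartheta g .$$
Let $Z^\circ\subset Z$ be the set where no proper nonempty subsum of $g$ vanishes. For a homogeneous polynomial $h$, put $Z_h=\{z\in Z:h(\nu(z))\ne0\}$.

Call an eigensum *primitive* if its frequencies lie in one coset of $\Gamma$ in $E$. If $\xi$ is one of them, the sum equals $e_\xi f$ for a Laurent polynomial $f$ whose exponents satisfy
$$Q(k)+\ell_\xi(k)=0. \tag{2}$$

By Lemma A.1, an eigensum vanishing on $S$ splits over the cosets of $\Gamma$ into multiples of $g$. Each part is a primitive eigensum times an exponential with frequency in $E^\perp$. Theorem 3.4 therefore reduces to the following statement.

> $(*)$ The frequencies of the primitive eigensums divisible by $g$ are not Zariski dense in $E$.

**Lemma A.2.**

*(i) $Z^\circ$ is nonempty. If $z\in Z^\circ$ and $v\in\mathbb C^r\setminus0$, the curve $s\mapsto ze^{sv}$ is not contained in $Z$.*

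*(ii) No nonzero homogeneous polynomial vanishes on $\nu(Z)$.*

*(iii) There is a closed cube $O\subset\mathbb R^r$ such that for each $\delta>0$ there is $\varepsilon>0$ with the following property. For every $y\in O$ and unit vector $v\in\mathbb R^r$, there are an open ball $U\subset\mathbb R^r$ of radius $\varepsilon$ and a function $s:U\to\mathbb C$ with*
$$|s|<\delta/2,\qquad \Phi(\theta):=\exp\bigl(y+i\theta+s(\theta)v\bigr)\in Z^\circ,\qquad v\cdot\nu(\Phi(\theta))\ne0 .$$
*The same $U$ serves all nearby $(y,v)$, with $s$ jointly real-analytic in $(\theta,y,v)$.*

*Proof.* Write $G(w)=g(e^w)$, so that $\nabla G=\nu$.

(i) Comparing Newton polytopes shows that $g$ divides no proper subsum. Hence $Z^\circ\ne\emptyset$. Suppose the curve lies in $Z$, and group the terms of $g$ by the value of $k\cdot v$. There are at least two groups, and each vanishes at $z$. So $z\notin Z^\circ$.

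(ii) Suppose $h$ is such a polynomial, of least degree. At a generic point of $Z^\circ$ we have $\nu\ne0$ and, by minimality, $\nabla h(\nu)\neq0$. The conormal bundle of $\{G=0\}$ is Lagrangian and lies in $\{h=0\}$, so the Hamiltonian field of $h$ is tangent to it. Thus $\{G=0\}$ contains the line through that point with direction $\nabla h(\nu)$. This contradicts (i).

(iii) By (ii), the holomorphic map $[\nu]$ to $\mathbb P^{r-1}$ is not constant. So at some point of $Z^\circ$ the vector $\nu$ is not a multiple of a real vector. There the map $\operatorname{Re}:\{G=0\}\to\mathbb R^r$ is a submersion. Choose a cube $O\subset\log|Z^\circ|$.

Fix $(y,v)$ and $w_0=y+i\theta_0$ with $e^{w_0}\in Z^\circ$. By (i) and Weierstrass preparation, for $w$ near $w_0$ the function $s\mapsto G(w+sv)$ has a fixed positive number of zeros $s_l(w)$ near $0$. The product
$$\Pi(w)=\prod_l\partial_vG\bigl(w+s_l(w)v\bigr)$$
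is holomorphic. By (ii), the set $\{G=\partial_vG=0\}$ has codimension at least two, so $\Pi\not\equiv0$.

Hence $\Pi(y+i\theta)\ne0$ for some real $\theta$ arbitrarily near $\theta_0$. The implicit function theorem gives $s$ and $U$. Compactness of the set of pairs $(y,v)$ makes the radius uniform. ∎

## B Three lemmas on frequencies in a quadric

### B.1 A dominant frequency

**Lemma B.1.** *There is $\delta>0$, depending only on $S$, with the following property. Every nonzero primitive eigensum is a constant multiple of a sum $e_\xi\sum f_kz^k$ such that*
$$f_0=1,\qquad |f_k|\,e^{k\cdot y}\le e^{-\delta|k\cdot v|}\quad\text{for all }k, \tag{3}$$
*for some $y\in O$ and some unit vector $v\in\mathbb R^r$.*

*Proof.* Write the sum as $e_\eta\sum_{k\in X}a_kz^k$ with all $a_k\neq0$. We may assume $|X|\ge2$.

Since $\bar\Gamma=\Gamma$, the real span of $\Gamma$ is $E_1\oplus iE_2$ for subspaces $E_1,E_2\subset\mathbb R^n$. For $k\in\mathbb R^r$, let $\alpha_1(k)$ and $\alpha_2(k)$ be the orthogonal projections of $\operatorname{Re}(\eta+\iota k)$ to $E_1$ and of $\operatorname{Im}(\eta+\iota k)$ to $E_2$. The linear part of $(\alpha_1,\alpha_2)$ is a fixed surjection onto $E_1\times E_2$, and it is injective on $\mathbb Z^r$.

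The real part of the eigenvalue equation says that $|\alpha_1|^2-|\alpha_2|^2$ equals a constant $c$ on $X$. By symmetry assume $c\ge0$. Then $E_1\ne0$, since $|X|\ge2$. The convex functions
$$F_1=|\alpha_1|,\qquad F_2=(|\alpha_2|^2+c)^{1/2}$$
agree on $X$.

For $k\in X$, choose subgradients $n_i(k)$ of $F_i$. Take $n_1(k)$ to be the pullback of a unit vector of $E_1$, and $n_2(k)$ the pullback of a vector of $E_2$ of length at most one. Put $v_k=n_1(k)-n_2(k)$ and $\Psi_k=n_1(k)+n_2(k)$. Then $|v_k|\ge1/C$ and $|\Psi_k|\le C$, with $C$ depending only on $S$.

For $k,k'\in X$, convexity gives
$$0\le F_i(k')-F_i(k)-n_i(k)\cdot(k'-k)\le\bigl(n_i(k')-n_i(k)\bigr)\cdot(k'-k).$$
Comparing $i=1$ with $i=2$, we get
$$|v_k\cdot(k'-k)|\le(\Psi_{k'}-\Psi_k)\cdot(k'-k). \tag{4}$$

Divide $O$ into the convex polytopes $O_k$ on which $|a_k|e^{k\cdot y}$ is the largest term, keeping those with interior. On a facet $\Sigma_{kk'}$ shared with $O_{k'}$, the outer unit normal $N$ of $O_k$ is a positive multiple of $k'-k$. Summing the identities $\int_{\partial O_k}\Psi_k\cdot N=0$ gives
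$$\sum_{\{k,k'\}}|\Sigma_{kk'}|\,(\Psi_{k'}-\Psi_k)\cdot N\le C|\partial O|.$$

By (4), $\sum_k\int_{\partial O_k}|v_k\cdot N|$ is bounded. So the projections of the $O_k$ along the respective $v_k$ have bounded total area. The volumes of the $O_k$ add up to $|O|$. Hence some $O_k$ contains a segment of a fixed length $2\delta$.

Let $y$ be its midpoint, $v$ its direction, and $\xi=\eta+\iota k$. Maximality at the two endpoints is (3). ∎

From now on, $\delta$ is this constant and $\varepsilon<1$ is the corresponding radius in Lemma A.2.

### B.2 Supports of Fourier series

Let $\mathbb T^r=\mathbb R^r/2\pi\mathbb Z^r$. A subgroup $\Lambda\subset\mathbb Z^r$ is *saturated* if $\mathbb Z^r/\Lambda$ has no torsion. Its annihilator $\Lambda^\perp\subset\mathbb T^r$ is then a subtorus.

**Lemma B.2.** *Let $q$ be a complex polynomial of degree at most two. Let $w=\sum b_ke^{ik\cdot\theta}\ne0$ have bounded coefficients, supported in $\{q=0\}$. Then there are $k_0$ with $b_{k_0}\neq0$ and a saturated subgroup $\Lambda$ such that $q=0$ on $k_0+\Lambda$ and $\operatorname{supp}w$ contains a translate of $\Lambda^\perp$.*

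*Proof.* We use induction on $r$. If only finitely many $b_k$ are nonzero, take $\Lambda=0$. This covers $r=0$.

*Case 1: $q$ has a nonzero period in $\mathbb Z^r$.* After a change of basis, $q$ depends only on $k'=(k_1,\dots,k_{r-1})$. Choose $k'$ such that $w_*=\sum_mb_{k',m}e^{im\theta_r}\ne0$, and choose $\tau\in\operatorname{supp}w_*$. Take test functions $\chi_j(\theta_r)$ whose supports shrink to $\tau$ and with $\langle w_*,\chi_j\rangle\ne0$.

The distributions $w_j=\int w\chi_j\,d\theta_r$ on $\mathbb T^{r-1}$ are nonzero and satisfy the hypothesis. Induction gives points $k_j'$ and groups $\Lambda_j$ with $\theta_j+\Lambda_j^\perp\subset\operatorname{supp}w_j$.

Along a subsequence, $\theta_j\to\theta_*$ and the indicator functions of the $\Lambda_j$ converge to that of a saturated group $\Lambda'$. Since $\Lambda'$ is finitely generated, $\Lambda'\subset\Lambda_j$ for large $j$. Comparing Fourier coefficients, the Haar measures of $\theta_j+\Lambda_j^\perp$ converge to that of $\theta_*+\Lambda'^\perp$. Therefore
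$$(\theta_*+\Lambda'^\perp)\times\{\tau\}\subset\operatorname{supp}w .$$
Take $\Lambda=\Lambda'\oplus\mathbb Z$. Take for $k_0$ any point with $b_{k_0}\ne0$ above $k_j'$, for one large $j$.

*Case 2: $q$ has no such period.* At a zero $k\in\mathbb Z^r$ of $q$, write $q(k+\cdot)=q_2+L_k$, where $q_2$ is the quadratic part and $L_k$ is linear. Distinct zeros give distinct forms $L_k$.

Let $F_j=\{k:b_k\ne0,\ |k|\le j\}$. Choose $t_j\in\mathbb R^r$ with $|F_j||t_j|\to0$ and with $e^{ia\cdot t_j}\ne1$ for all $a\in\mathbb Z^r\setminus0$. Put
$$b^j_k=b_k\prod_{k'\in F_j}\bigl(e^{i(k-k')\cdot t_j}-1\bigr).$$
This deletes exactly the frequencies in $F_j$. The corresponding distribution is a combination of translates of $w$ by at most $|F_j||t_j|$.

Choose $k_j$ with $|b^j_{k_j}|\ge\frac12\sup_k|b^j_k|$. Along a subsequence the $k_j$ are distinct and $b^j_{k_j+k}/b^j_{k_j}\to\beta_k$ for each $k$. Then $\beta_0=1$, the $\beta_k$ are bounded, and $\sum\beta_ke^{ik\cdot\theta}$ is supported in $\operatorname{supp}w$.

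Let $V$ be the rational span of $\{k:\beta_k\ne0\}$. If $\beta_k\ne0$, then $L_{k_j}(k)=-q_2(k)$ for large $j$. So $L_{k_j}|_V$ is eventually independent of $j$. The $L_{k_j}$ are distinct, hence $V\ne\mathbb Q^r$.

Apply the induction hypothesis to $\beta$ on the lattice $V\cap\mathbb Z^r$, with the polynomial $q(k_j+\cdot)|_V$. Translating the resulting point by $k_j$, for large $j$, gives $k_0$. ∎

### B.3 Boundary conditions for derivatives

A derivative of a function that vanishes on $Z$ need not vanish on $Z$. The next lemma supplies a replacement condition whose symbol is invertible at a prescribed point.

**Lemma B.3.** *Let $Q'$ be a quadratic form on $\mathbb C^r$ of rank at least three, and let $m_1,\dots,m_M$ be nonzero linear forms. Consider parameters $\tau=(\ell,c_1,\dots,c_M)$, where $\ell$ is a linear form and $c_i\in\mathbb C$. Fix $\tau^0$ with $\ell^0\ne0$, and put*
$$h=\prod_im_i\,(\ell^0m_i-c_i^0Q').$$
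*There is a polynomial $B(z,k,\tau)$ in $(k,\tau)$, with coefficients regular on $Z_h$, with these two properties.*

1. *Its top-degree part in $(k,\tau)$, evaluated at $(0,\tau^0)$, has no zeros on $Z_h$.*
2. *For every $\tau$ and every Laurent polynomial $f$ with $f|_Z=0$ and $(Q'+\ell)(\vartheta)f=0$,*
$$B(z,\vartheta,\tau)\prod_i\bigl(m_i(\vartheta)+c_i\bigr)f=0\quad\text{on }Z_h .$$

*Proof.* The rank assumption gives $h\ne0$. By Lemma A.2(ii), $Z_h$ is a nonempty smooth affine variety.

Let $\mathcal M$ be the space of operators $\sum\rho_{\alpha\beta}(z)\tau^\beta\vartheta^\alpha$ with coefficients regular on $Z_h$. They map Laurent polynomials to functions on $Z_h$. Let $\mathcal D$ be the ring of algebraic differential operators on $Z_h$ that depend polynomially on $\tau$. Then $\mathcal M$ is a left $\mathcal D$-module containing $\mathcal D$.

Filter both by total degree in $(\vartheta,\tau)$, and let $\sigma$ denote the symbol in the stated degree. The symbols of $\mathcal D$ are the polynomials in $(k,\tau)$ invariant under $k\mapsto k+s\nu(z)$. They form a Noetherian domain. Write $[X]=\sigma(X)(z,0,\tau^0)$.

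We start with $B=1$ and add one factor at a time. Put $q=(Q'+\ell)(\vartheta)$ and $p=m(\vartheta)+c$, where $p$ is the next factor. Suppose $B$ has degree $d$ and $[B]$ is a unit. Since $p$ commutes with $q$, it suffices to find $\tilde B$ such that
$$\tilde Bp\in\mathcal DB+\mathcal Dq\qquad\text{and}\qquad[\tilde B]\text{ is a unit.}$$

The substitution $k\mapsto k-p\,\nu/m(\nu)$ turns any symbol into a symbol of $\mathcal D$, and changes it by a multiple of $p$. By induction on the degree, we can therefore divide:
$$B=\beta+\beta'p,\qquad q=\gamma+\gamma'p,\qquad\beta,\gamma\in\mathcal D.$$
The degrees of $\beta,\beta',\gamma,\gamma'$ are at most $d,d-1,2,1$. Restricting symbols to the line $k=s\nu$, $\tau=\tau^0$ gives
$$[\gamma']=\frac{\ell^0(\nu)m(\nu)-c^0Q'(\nu)}{m(\nu)^2},\qquad[\gamma]=-c^0[\gamma'],\qquad[\beta]=[B]-c^0[\beta'] .$$
In particular $[\gamma']$ is a unit. Put $(\mu,\mu')=(\beta,\gamma)$ if $c^0=0$, and $(\mu,\mu')=(\gamma,\beta)$ otherwise. In both cases $[\mu]$ is a unit.

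Consider the left ideal $J=\{C\in\mathcal D:C\mu'\in\mathcal D\mu\}$. The module $\mathcal D/J$ embeds in $\mathcal D/\mathcal D\mu$. The characteristic variety of a submodule lies in that of the module [8, Appendix D]. Hence $\sigma(\mu)$ vanishes on the zero set of $\operatorname{gr}J$. By the Nullstellensatz, $J$ contains an element with symbol $\sigma(\mu)^N$ for some $N\ge1$.

In either case we obtain $C_1,C_2\in\mathcal D$ with
$$C_1\beta=C_2\gamma,\qquad\sigma(C_1)=\sigma(\mu)^{N-1}\sigma(\gamma),\qquad\sigma(C_2)=\sigma(\mu)^{N-1}\sigma(\beta).$$
Set $\tilde B=C_1\beta'-C_2\gamma'$. Then $\tilde Bp=C_1B-C_2q$, and
$$[\tilde B]=[\mu]^{N-1}\bigl([\gamma][\beta']-[\beta][\gamma']\bigr)=-[\mu]^{N-1}[B][\gamma']$$
is a unit. ∎

## C Proof that curved hypersurfaces constrain the frequencies

### C.1 Limits of eigensums

Let $e_{\xi_j}f_j$ be primitive eigensums normalized as in (3), with data $y_j,v_j$. Pass to a subsequence along which
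$$y_j\to y,\qquad v_j\to v,\qquad f_{j,k}\,e^{k\cdot y_j}\to b_k\quad\text{for each }k.$$
Then $b_0=1$ and $|b_k|\le e^{-\delta|k\cdot v|}$.

Let $Y=\{k:b_k\ne0\}$, and let $V$ be its rational span. Each $k\in Y$ satisfies (2) with $\xi=\xi_j$ for large $j$. Hence the restriction of $Q+\ell_{\xi_j}$ to $V$ is eventually a fixed polynomial $q$, which vanishes on $Y$.

We need the following case of [11, Theorem 4.6]. For any algebraic family of subvarieties $X\subset(\mathbb C^*)^r$, there is a finite set $\mathcal A\subset\mathbb Z^r\setminus0$ with this property. If $zH$ is a coset of a subtorus and $\mathcal C$ is a component of $X\cap zH$ with
$$\dim \mathcal C>\dim X+\dim H-r,$$
then some monomial with exponent in $\mathcal A$ is constant on $\mathcal C$.

**Lemma C.1.** *Assume $V\ne\mathbb Q^r$. Let $h$ be a product of nonzero linear and quadratic forms. Suppose that $B_jf_j=0$ on $Z_h$, for operators $B_j=\sum_{|\alpha|\le d}\rho_{j\alpha}(z)\vartheta^\alpha$ with regular coefficients. Suppose that, locally uniformly on $Z_h$, $\rho_{j\alpha}\to0$ for $\alpha\ne0$ and $\rho_{j0}$ tends to a function without zeros.*

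*Then there are $k_0\in Y$ and $a\in\mathbb Z^r\setminus0$ such that*
$$Q(a)=0,\qquad(\xi_j+\iota k_0)\cdot\iota a=0\quad\text{for all large }j. \tag{5}$$
*If $\dim E\ge3$, one can take $|a|\le K$, where $K$ depends only on $S$.*

The independence of $K$ from $h$ and $B_j$ is essential, because in Lemma C.2 these are constructed from $K$.

*Proof.* Choose a real vector $v'\ne0$ orthogonal to $V$, and multiply $h$ by the form $k\mapsto v'\cdot k$. Take $U,s,\Phi$ from Lemma A.2(iii) for $(y,v)$, and let $s_j,\Phi_j$ correspond to $(y_j,v_j)$.

Put $U'=\{\theta\in U:\Phi(\theta)\in Z_h\}$. The holomorphic extension of $\Phi$ covers an open subset of $Z$, so $U'\ne\emptyset$ by Lemma A.2(ii).

*Step 1: the limit relation.* Evaluate $B_jf_j=0$ at $\Phi_j(\theta)$ and integrate against $\chi\in C_c^\infty(U')$. Integrate by parts $N$ times in the factor $e^{ik\cdot\theta}$. By (3) and $|s_j|<\delta/2$, the $k$-th term is at most
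$$C_N(1+|k|)^{d-N}(1+|k\cdot v_j|)^Ne^{-\delta|k\cdot v_j|/2}, \tag{6}$$
uniformly in large $j$. Pass to the limit by dominated convergence and divide by the limit of $\rho_{j0}$. This gives
$$T(b):=\sum_kb_k\,e^{ik\cdot\theta+s(\theta)k\cdot v}=0\quad\text{in }\mathcal D'(U').$$

*Step 2: a Fourier series vanishing on $U'$.* Differentiating $g(\Phi)=0$ gives $\partial_{v'}s=-i\,(v'\cdot\nu)/(v\cdot\nu)$, which has no zeros on $U'$. Since $v'\perp Y$,
$$\partial_{v'}T\bigl((k\cdot v)^mb\bigr)=(\partial_{v'}s)\,T\bigl((k\cdot v)^{m+1}b\bigr).$$
Hence $T((k\cdot v)^mb)=0$ on $U'$ for all $m\ge0$.

Fix $\chi$, and form the complex measure on $\mathbb R$ that places the $k$-th term of $\langle T(b),\chi\rangle$ at the point $k\cdot v$. By (6) it has an exponential moment. All its polynomial moments vanish, so it is zero. Its atom at $0$ shows that
$$w=\sum_{k\cdot v=0}b_ke^{ik\cdot\theta}$$
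vanishes on $U'$. Also $w\ne0$, since $b_0=1$.

*Step 3: a line in the quadric.* Apply Lemma B.2 to $w$ and $q$ on the lattice $\mathbb Z^r\cap V\cap v^\perp$. We get $k_0\in Y$ and a saturated $\Lambda$ in this lattice such that $q=0$ on $k_0+\Lambda$, and a translate $\mathcal T$ of $\Lambda^\perp$ misses $U'$.

Since $U'\neq\emptyset$, we have $\Lambda\ne0$. Every nonzero $a\in\Lambda$ satisfies (5).

*Step 4: the line has a short direction.* Let $\dim E\ge3$. Let $\mathcal A$ be the finite set for the family $Z\cap\{h_1(\nu)=0\}$, where $h_1$ ranges over all nonzero linear and quadratic forms. By Lemma A.2(ii), these varieties have dimension at most $r-2$.

Fix a smooth bump function $\chi_0\ge0$ on $\mathbb T^r$, supported in an open ball of radius $\varepsilon$. Choose $K$ so that
$$K\ge\max_{a\in\mathcal A}|a|,\qquad\sum_{|a|>K}|\hat\chi_0(a)|<\hat\chi_0(0).$$

Suppose that $\Lambda$ has no nonzero vector of length at most $K$. Then every translate of $\chi_0$ has nonzero average over $\mathcal T$. So $\mathcal T$ contains a point $\theta_1\in U$. Since $\mathcal T$ misses $U'$, analyticity gives one factor $h_1$ of $h$ with $h_1(\nu(\Phi))=0$ on a neighbourhood of $\theta_1$ in $\mathcal T$.

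Put $z_1=\Phi(\theta_1)$ and $H=\{z:z^a=1\text{ for all }a\in\Lambda\}$. The vector $v$ is tangent to $H$ and transversal to $Z$ at $z_1$. Thus, near $z_1$, the set $Z\cap z_1H$ is smooth of dimension $\dim H-1$, and it is covered by the holomorphic extension of $\Phi|_{\mathcal T}$. Its component $\mathcal C$ through $z_1$ therefore lies in $X=Z\cap\{h_1(\nu)=0\}$.

So $\mathcal C$ is a component of $X\cap z_1H$, and
$$\dim \mathcal C=\dim H-1>\dim X+\dim H-r.$$
Hence $z^a$ is constant on $\mathcal C$ for some $a\in\mathcal A$. As $a\notin\Lambda$, this monomial is not constant on $H$. It follows that $\mathcal C$ is a coset of a subtorus of dimension $\dim H-1$.

The form $Q$ vanishes on $\Lambda$ and has rank at least three. So $\Lambda$ has corank at least two, that is, $\dim H\ge2$. Thus $Z$ contains a coset of positive dimension through $z_1\in Z^\circ$. This contradicts Lemma A.2(i). ∎

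### C.2 Proof of $(*)$ when $\dim E=2$

We show that only finitely many eigenvalues occur. Otherwise, take primitive eigensums divisible by $g$ with distinct nonzero eigenvalues, and form the limit of Section C.1.

If $V=\mathbb Q^r$, then $\xi_j$ is eventually constant, which is impossible. So Lemma C.1 applies with $B_j=1$. In dimension two, (5) makes the frequency $\xi_j+\iota k_0$ a multiple of the null vector $\iota a$. The eigenvalue is then zero, a contradiction.

### C.3 Proof of $(*)$ when $\dim E\ge3$

The group $\Gamma$ need not be discrete, so we first define a height for which it is.

For a $\mathbb Q$-linear map $\psi:\mathbb C\to\mathbb C$, let $Q^\psi$ and $\ell_\xi^\psi$ be obtained by applying $\psi$ to the coefficients. Every integer solution of (2) also solves $Q^\psi+\ell_\xi^\psi=0$.

Choose finitely many $\mathbb Q$-linear maps $\pi_i:\mathbb C\to\mathbb Q$ that separate the points of the rational span of the coefficients of $Q$. Let $\psi$ range over the identity and the maps $\mathrm{id}+\kappa\pi_i$, where $\kappa>0$ is so small that every $Q^\psi$ has rank at least three. Define the *height*
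$$\|\xi\|=\max_\psi|\ell^\psi_\xi|\qquad(\xi\in E).$$

The height is symmetric and subadditive, and
$$|\xi|\le C\|\xi\|,\qquad|k|\le C\|\iota k\|\quad(k\in\mathbb Z^r). \tag{7}$$
For the second inequality, it suffices that the rational forms $Q^{\pi_i}$ have no common radical. Their common radical is defined over $\mathbb Q$. A rational vector $k$ in it satisfies $\iota k\perp E$, so $k=0$.

With $K$ from Lemma C.1, put
$$p(\xi)=\prod_{a\in\mathbb Z^r,\ 0<|a|\le K}\xi\cdot\iota a .$$

**Lemma C.2.** *Let $u_j$ be primitive eigensums divisible by $g$. Let either $p_j=p$, or $p_j(\xi)=p(\xi)\,\alpha\cdot(\xi-\eta_j)$ with fixed $\alpha\in E\setminus0$ and bounded $\eta_j\in E$. If all $p_j(D)u_j$ are nonzero, the least height of a frequency of $p_j(D)u_j$ does not tend to infinity.*

*Proof.* Suppose it does. Rescale $u_j$ so that $p_j(D)u_j=e_{\xi_j}f_j$ as in (3), and form the limit of Section C.1. Then $R_j=\|\xi_j\|\to\infty$. Along a subsequence one $\psi$ attains the height, and $\ell^\psi_{\xi_j}/R_j\to\ell^0\ne0$.

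For $k\in Y$, divide $Q^\psi(k)+\ell^\psi_{\xi_j}(k)=0$ by $R_j$. This gives $\ell^0(k)=0$, so $V\ne\mathbb Q^r$.

At $\xi_j+\iota k$, the $i$-th affine factor of $p_j$ equals $m_i(k)+c_{ij}$, where $m_i$ is a fixed nonzero linear form. By (7), $c_{ij}=O(R_j)$. Put $\tau_j=(\ell^\psi_{\xi_j},(c_{ij})_i)$. We may assume $\tau_j/R_j\to\tau^0$.

Apply Lemma B.3 with $Q'=Q^\psi$ to the Laurent polynomials $e_{-\xi_j}u_j$. The operators
$$B_j=R_j^{-\deg B}B(z,\vartheta,\tau_j)$$
satisfy the hypotheses of Lemma C.1. By (5), $p(\xi_j+\iota k_0)=0$ for large $j$. But $k_0\in Y$, so $\xi_j+\iota k_0$ is a frequency of $p_j(D)u_j$ for large $j$. This is a contradiction. ∎

Now suppose that $(*)$ fails. Then there are primitive eigensums $u_j$ divisible by $g$, with frequencies $\zeta_j$, such that
$$\text{each proper subvariety of }E\text{ contains }\zeta_j\text{ for only finitely many }j. \tag{8}$$
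To find them, take a countable Zariski dense set of frequencies. Enumerate the nonzero polynomials over the countable field generated by their coordinates, and choose $\zeta_j$ off the zero sets of the first $j$.

For large $j$, the point $\zeta_j$ is a frequency of $\tilde u_j=p(D)u_j$. By Lemma C.2, along a subsequence $\tilde u_j$ has a frequency $\eta_j$ of bounded height. Let $X_j$ be the set of $k$ such that $\eta_j+\iota k$ is a frequency of $\tilde u_j$.

Along a further subsequence, the indicator functions of the $X_j$ converge to that of a set $X_\infty$. Let $F$ be the complex span of $\iota X_\infty$, and $F^\perp$ its orthogonal space in $E$.

Fix $\alpha\in F^\perp\setminus0$. The frequencies of $\alpha\cdot(D-\eta_j)\tilde u_j$ have the form $\eta_j+\iota k$ with $k\in X_j\setminus X_\infty$. These $k$ leave every finite set, so by (7) the heights tend to infinity uniformly. Lemma C.2 shows that this sum is zero for all large $j$. Let $\alpha$ run through a basis of $F^\perp$. Then, for large $j$,
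$$\text{all frequencies of }\tilde u_j\text{ lie in }\eta_j+F. \tag{9}$$

For $k\in X_\infty$, we eventually have $2\eta_j\cdot\iota k=-Q(k)$. So $\eta_j$ eventually lies in a fixed coset $\eta+F^\perp$. There are three cases.

* **$F+F^\perp\ne E$.** By (9), $\zeta_j$ lies in the proper affine subspace $\eta+F+F^\perp$.

* **$E=F\oplus F^\perp$ and $F\ne0$.** The vectors $\zeta_j$ and $\eta_j$ have the same square and the same $F^\perp$-component. So the $F$-component of $\zeta_j$ has the same square as that of $\eta$. This is a fixed nontrivial equation.

* **$F=0$.** By (9), $\tilde u_j$ is a nonzero multiple of $e_{\zeta_j}$. Put $\tau(\xi)=(\ell_\xi,(\xi\cdot\iota a)_a)$, which is linear in $\xi$. Apply Lemma B.3 with $Q'=Q$, the factors of $p$, and $\tau^0=\tau(\omega)$ for some $\omega\in E\setminus0$. For fixed $z\in Z_h$ it gives $B(z,0,\tau(\zeta_j))=0$. The polynomial $\xi\mapsto B(z,0,\tau(\xi))$ is nonzero, because its part of degree $\deg B$ is nonzero at $\omega$.

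Each case contradicts (8). This proves $(*)$ and Theorem 3.4. ∎

## D Proof of the classification

*Proof of Theorem 3.1(a).* Extend $u$ to $I\times\mathbb R^n$ by $u(t,wx)=\det(w)\,u(t,x)$ for $w\in W$. When we integrate by parts on each chamber, the facet terms cancel. So the extension solves $Au=0$ in distributions.

Let $L$ be the translation subgroup of $W$, and write $x=(x',x'')$ with $x'$ in the span of $L$ and $x''$ orthogonal to it. The extension is $L$-periodic. By radial mollification and Fejér summation, it is a locally uniform limit of finite sums $\sum_ke^{ik\cdot x'}u_k(t,x'')$ with smooth $u_k$ and $(A+|k|^2)u_k=0$.

The symbol of this equation in $(t,x'')$ has no repeated factor, with one exception: the wave equation with $k=0$ and no $x''$ variables. In that case $u_k=0$ by oddness. So Theorem 2.1 approximates $u$ by $L$-periodic exponential sums that solve the equation. Their signed averages over the finite group $W/L$ belong to $\mathcal B(\Omega)$ and still converge to $u$. ∎

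*Proof of Theorem 3.1(b).* Let $\mathcal F$ be the set of eigensums vanishing on $\partial\overline\Omega$. Grouping by the time frequency, each element of $\mathcal B(\Omega)$ is a sum of terms $e^{\tau t}u(x)$ with $u\in\mathcal F$. The set $\mathcal F$ is closed under conjugation, so it suffices to find a complex $\varphi$.

Assume that no nonzero test function on $\Omega$ annihilates $\mathcal F$. We show that $\overline\Omega$ is the closure of a chamber.

The common zero set $\mathcal N$ of $\mathcal F$ is a proper real-analytic subset of $\mathbb R^n$, hence a countable union of connected analytic submanifolds. None of them is a curved hypersurface. Otherwise Theorem 3.4 would give nonzero test functions $P(-D)\varphi$ annihilating $\mathcal F$.

Let $\mathcal H$ be the family of hyperplanes contained in $\mathcal N$. Then $\mathcal N\setminus\bigcup\mathcal H$ has zero $(n-1)$-dimensional measure.

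By uniqueness for the Cauchy problem, each $u\in\mathcal F$ is odd under reflection in each member of $\mathcal H$. So $\mathcal H$ is invariant under these reflections. It is also locally finite, since otherwise the zeros of a nonzero $u\in\mathcal F$ would accumulate on a generic line.

Let $\Omega^*$ be the interior of $\overline\Omega$. It is connected, and $\partial\Omega^*=\partial\overline\Omega\subset\mathcal N$. If some member of $\mathcal H$ met $\Omega^*$, then $\Omega$ would meet its own mirror image. An even test function supported in the intersection would annihilate $\mathcal F$. Hence $\Omega^*$ lies in a chamber $C$.

The set $C\cap\partial\Omega^*$ is relatively closed and has zero $(n-1)$-dimensional measure, so it does not disconnect $C$. Therefore $\Omega^*=C\setminus\partial\Omega^*$ and $\overline\Omega=\overline C$. ∎

*Proof of Corollary 3.3.* Alcoves have complete trigonometric systems by [2].

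Conversely, let $u$ be a nonzero eigensum with $u|_\Omega\in H_0^1(\Omega)$. Near a point of $\overline\Omega$ where $u\ne0$, the function $1_\Omega=(u1_\Omega)/u$ belongs to $H^1$. It therefore equals $1$ almost everywhere near that point. It follows that $u$ vanishes on $\partial\overline\Omega$, and that $\overline\Omega\setminus\Omega$ has measure zero.

If such eigenfunctions are complete, Theorem 3.1(b) gives $\overline\Omega=\overline C$ for an alcove $C$. They are then a complete set of Dirichlet eigenfunctions of $C$ as well. Hence $H_0^1(\Omega)=H_0^1(C)$, which means that $C\setminus\Omega$ has capacity zero. ∎

## E Proofs for other boundary conditions

*Proof of Proposition 3.7.* The analytic solution $B_Fu$ vanishes on the hyperplane of $F$, so it is odd under the corresponding reflection. Let $W$ be the group generated by these reflections.

Constant coefficient operators commute, and isometries conjugate them to operators of the same kind. By induction on word length, each $w\in W$ therefore has nonzero $P_w,Q_w\in\mathbb C[\partial_x]$ with
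$$P_w(u\circ w)=Q_wu\quad\text{for all admissible }u.$$

Suppose $w\ne1$ and $w\Omega$ meets $\Omega$. Choose $\chi\ne0$ supported in a ball $\beta$ such that $\beta$ and $w\beta$ are disjoint subsets of $\Omega$. Then $Q_w^{\mathsf t}\chi-(P_w^{\mathsf t}\chi)\circ w^{-1}$ is the required test function.

Otherwise the sets $w\Omega$ are pairwise disjoint. Then $W$ is discrete, and its mirrors miss $\Omega$ and cover $\partial\Omega$. So $\Omega$ is a chamber, contrary to the hypothesis. ∎

*Proof of Theorem 3.8.* Let $\mathcal S$ be the span of the trigonometric Neumann eigenfunctions. It is dense in $H^1(\Omega)$. By approximating the coordinate functions, we find $u_1,\dots,u_n\in\mathcal S$ with
$$J=\det(\nabla u_1,\dots,\nabla u_n)\not\equiv0.$$
The trigonometric sum $J$ vanishes on $\partial\Omega$. So, up to a set of zero surface measure, $\partial\Omega$ is a union of connected analytic hypersurfaces, each flat or curved.

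Let $E_*$ be the space of $a\in\mathbb R^n$ for which $a\cdot\xi$ is bounded over all frequencies of elements of $\mathcal S$. We show that each boundary piece has its normals in $E_*$ or in $E_*^\perp$.

*A curved piece $S$.* By Lemma A.1, $\Gamma$ is real. If $u$ is a trigonometric eigenfunction, $\nabla g\cdot\nabla u$ vanishes on $S$. Splitting over cosets, each primitive part $e_\xi f$ satisfies
$$\iota\nu\cdot(\xi+\iota\vartheta)f=0\quad\text{on }Z.$$

Suppose that such parts have unbounded eigenvalues. Form the limit of Section C.1, with $|\xi_j|\to\infty$ and $\xi_j/|\xi_j|\to\omega$. Then $\iota V\perp\omega$, so $V\ne\mathbb Q^r$. Lemma C.1 applies with
$$B_j=|\xi_j|^{-1}\iota\nu\cdot(\xi_j+\iota\vartheta),\qquad h(k)=\iota k\cdot\omega.$$
It gives $a\ne0$ with $Q(a)=0$, which is impossible for real $\Gamma$. Hence $E\cap\mathbb R^n\subset E_*$. Since $\nabla g$ takes values in $E$ and is not identically zero on $S$, the normals of $S$ lie in $E_*$.

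*A flat piece.* All elements of $\mathcal S$ are even under the reflection in its hyperplane. So $E_*$ is invariant under the linear part of that reflection. The normal therefore lies in $E_*$ or in $E_*^\perp$.

Let $\nabla_*$ and $\Delta_*$ be the gradient and Laplacian along $E_*$. On each piece, either $\Delta_*$ or $\Delta-\Delta_*$ differentiates only along translations that locally preserve the piece. So $\Delta_*$ maps $\mathcal S$ to itself. The normal component of $\nabla_*u$ also vanishes on every piece, so
$$\int_\Omega\nabla_*u\cdot\nabla_*\bar u'=-\int_\Omega(\Delta_*u)\,\bar u'\qquad(u,u'\in\mathcal S).$$

Thus $-\Delta_*$ is symmetric and diagonalizable on $\mathcal S$, with bounded eigenvalues. It follows that $\|\nabla_*u\|_2\le C\|u\|_2$ on $\mathcal S$, and by density on $H^1(\Omega)$. This forces $E_*=0$, so there are no curved pieces.

Finally, let $\mathcal H$ be the family of hyperplanes about which all of $\mathcal S$ is even. It is invariant under its reflections, and it is locally finite because $J$ vanishes on its members. It covers $\partial\Omega$, and by density of $\mathcal S$ it misses $\Omega$. Hence $\Omega$ is a bounded chamber. ∎
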